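# A Sharp Smoothness Threshold for Adaptation to Unknown Error Correlations in Random-Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider regression on $[0,1]^d$ with stationary Gaussian errors independent of the covariates, a design density bounded above and below, and a centered regression function in a Hölder ball of smoothness $\alpha$. We ask whether the minimax rate for a known error spectrum can be attained when the spectrum is unknown and need not stay away from zero. For spectral densities of Hölder smoothness $s$, the answer changes at $s=2\alpha/d$. Above this threshold, one estimator attains the known-spectrum rate up to a constant, using only bounds on $\alpha$ and on the design density. Below it, already for the uniform design, every estimator loses a power of $n$ along a subsequence, for some fixed spectral density that is positive except at one pair of frequencies. At the threshold the loss is at most $n^{o(1)}$. Over all integrable spectral densities, the exponent of the worst-case loss is found exactly.

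**Keywords** nonparametric regression, adaptive estimation, correlated errors, spectral density, rate of convergence

**MSC(2010)** 62G08, 62C20, 62M15

## 1 Introduction

The effect of correlated errors on nonparametric regression depends on the design. With a regular design, long memory slows the rate of convergence (Hall and Hart [7]). With a random design independent of the errors, it harms only the estimation of the overall level (Efromovich [5], Yang [19]; see also Kulik and Raimondo [12]).

Yang and Yang [18] asked for an estimator that comes within a constant factor of the minimax risk computed for the true covariance matrix. They constructed one for a known design density and a list of covariance families with eigenvalues bounded away from zero. Their risk bound involves the entropy of the covariance family. They point out that ignorance of the covariance is harmless when this family is small enough relative to the function class.

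With a lower bound on the eigenvalues, however, knowing the covariance improves the estimation of the centered regression function by at most a constant factor. Such constant gains are the aim of prewhitening (Xiao et al. [17], Su and Ullah [14]). Recent adaptive methods either retain the eigenvalue bound [11] or use unweighted least squares with a penalty calibrated to the dependence [2]. Without the bound, the covariance can be worth a power of $n$, and it is no longer clear that adaptation is possible.

This paper determines when it is possible for Hölder classes of functions and of spectral densities. The boundary lies exactly where the entropies of the two classes cross. Thus the comparison suggested in [18] is the right one, and it is also necessary. Adaptation can fail even when the errors are short-range dependent and purely nondeterministic, with a spectral density that is many times differentiable.

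The closest negative results that we know concern independent observations with unknown, unequal variances (Chierichetti et al. [3]; for linear regression see Compton and Schramm [4]). Our errors are stationary, and the obstruction is different. A sinusoid of unknown frequency has three free parameters but occupies only two dimensions. This count is familiar in array processing (Wax and Ziskind [15]).

On the positive side, weighting by frequency goes back to Hannan [9], and our criterion is a profiled Whittle likelihood [16]. As in Han and Wellner [8], the randomness of the design allows us to dispense with assumptions on the dependence of the errors. The chaining in Lemma 2 follows Krahmer, Mendelson and Rauhut [10].

### 1.1 Notation and setup

We observe
$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n .$$

**Assumption 1:** The $X_i$ are i.i.d. on $[0,1]^d$, independent of the errors, with a density $h$ satisfying $1/B\le h\le B$.

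Let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure, and let $|\cdot|$ be the Euclidean norm. The function class is
$$\mathcal U=\Big\{u:\ \|u\|_{C^\alpha}\le L,\ \int u\,dx=0\Big\},\qquad\text{and we put}\quad a=2\alpha/d .$$
Centering removes the one-dimensional problem of estimating the level, which [18] and [19] also treat separately. For an integer exponent, the Hölder condition means that the derivatives of one order less are Lipschitz.

Except in Theorems 1 and 2(iii), the errors are centered, stationary and Gaussian, with a nonzero integrable spectral density $f$:
$$\mathrm{Cov}(\varepsilon_i,\varepsilon_{i+r})=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ir\omega}f(\omega)\,d\omega .$$
Define
$$R(\hat u;f;n)=\sup_{u\in\mathcal U}E\|\hat u-u\|^2,\qquad R(f;n)=\inf_{\hat u}R(\hat u;f;n).$$
The infimum allows estimators that know $f$, $h$, $\alpha$ and $L$.

Throughout, $\Lambda=\log n$ and $\lambda=\lambda_n=e^{\sqrt{\log n}}$. Thus $\lambda=n^{o(1)}$, while $\lambda$ eventually exceeds every power of $\Lambda$. Constants $c,C$ do not depend on $n$ or $u$, and $n$ is sufficiently large.

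### 1.2 Example

Let the errors be first differences of white noise, so that $f(\omega)=4\sin^2(\omega/2)$. The sequence $u(X_i)$ is i.i.d., so its energy is spread evenly over all frequencies. The errors have very little energy near frequency zero. Using those frequencies improves the rate from $n^{-2\alpha/(2\alpha+d)}$ to $n^{-2\alpha/(\alpha+d)}$ (Section 5). If $f$ is unknown, the quiet frequencies must be located from residuals, and the residuals contain the very estimation error that we wish to reduce.

### 1.3 Question of interest

Following [18], call $\hat u$ minimax-rate adaptive over a class $\mathcal F$ of spectral densities if
$$\limsup_{n\to\infty}\frac{R(\hat u;f;n)}{R(f;n)}<\infty\qquad\text{for every }f\in\mathcal F .$$
For which $s$ does such an estimator exist over the nonnegative densities in $C^s$?

Section 2 gives a benchmark and defines the estimator. Sections 3 and 4 contain the positive and negative answers. Examples are in Section 5, discussion in Section 6, and proofs in Section 7.

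## 2 Some preliminaries

### 2.1 A lower bound for a known spectrum

Let $t_n(f)$ be the unique solution of
$$\frac n{2\pi}\int_{-\pi}^{\pi}\frac{t}{t+f(\omega)}\,d\omega=t^{-1/a}.\tag{2.1}$$
The right side is the order of the metric entropy of $\mathcal U$ at radius $\sqrt t$. The integrand is at most one, so Jensen's inequality gives
$$n^{-a}\le t_n(f)\le Cn^{-a/(a+1)},$$
where $C$ depends on an upper bound for $\int f$.

**PROPOSITION 1:** *Under Assumption 1, $R(f;n)\ge c\,t_n(f)$.*

### 2.2 A bank of filters

**Definition 1:** Positive semidefinite $n\times n$ matrices $A_1,\dots,A_J$ form an *admissible system* if $\sum_jA_j\preceq I$, each $A_j\mathbf 1=0$, and they have a common diagonal, with trace $k\ge\Lambda^3$.

For such a system write $e_j(y)=y'A_jy/k$. Note that $Jk\le n$.

The system used for adaptation is built as follows. Let $M=\lfloor n/\lambda\rfloor$, let $q$ be the least odd integer above $\Lambda^2$, and set
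$$F(\omega)=\Big(\frac{\sin(M\omega/2)}{M\sin(\omega/2)}\Big)^2,\qquad G(\omega)=2^{-1/2}\,P\{\mathrm{Bin}(q,F(\omega))>q/2\}.$$
Then $G$ is a trigonometric polynomial of degree $q(M-1)=o(n)$. For $1\le j\le M-1$, pass $y\in\mathbb R^n$ through the filter with frequency response $G(\omega-2\pi j/M)$. Keep the outputs that use only $y_1,\dots,y_n$, and let $y'A_jy$ be the sum of their squared moduli.

This system is admissible:

- Markov's inequality gives $G^2\le F$, and $\sum_{j=0}^{M-1}F(\omega-2\pi j/M)=1$. Hence $\sum_j A_j\preceq I$ by Parseval's identity.
- Since $F(2\pi j/M)=0$, we have $A_j\mathbf 1=0$.
- The coefficients of the different filters have the same moduli, so the diagonals agree.
- Since $F\ge1/2$ for $|\omega|\le2/M$, we have $\int G^2\asymp1/M$ and $k\asymp\lambda$.

For $4\pi/M\le|\omega|\le\pi$ we have $F\le1/16$, and so $G\le2^qF^{q/2}\le2^{-q}$. For stationary errors this gives
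$$Ee_j(\varepsilon)=\frac{\int G^2(\omega-2\pi j/M)f(\omega)\,d\omega}{\int G^2}\le\sup_{|\omega-2\pi j/M|\le4\pi/M}f(\omega)+CM4^{-q}\int f.\tag{2.2}$$

### 2.3 The estimator

Fix an admissible system and an integer $\beta>d/2$. Let $|v|_\beta$ be the largest Lipschitz constant of the partial derivatives of $v$ of order $\beta-1$.

Put $\delta_l=2^{-l}n$ and $v_0=0$. As long as $\delta_l\ge n^{-\beta}$, choose $(v_{l+1},D)$ to minimize
$$k\sum_{j=1}^J\log\Big\{36B\delta_l^2+e_j\big((Y_i-v(X_i))_{i\le n}\big)\Big\}+C_1D.\tag{2.3}$$
Here $D$ ranges over the powers of two in $[\lambda,n]$, and $v$ satisfies
$$\int v\,dx=0,\qquad |v|_\beta\le\delta_lD^{\beta/d},\qquad\|v-v_l\|\le2\delta_l .$$
The feasible set is compact, so a measurable minimizer exists when the set is nonempty. Otherwise put $v_{l+1}=v_l$. The estimator $\hat u_n$ is the last iterate.

The constant $C_1$, fixed in Section 7.1, depends only on $d,\beta,B$. The construction does not use $\alpha$, $L$, $h$ or $f$.

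## 3 Adaptation above the threshold

The first result makes no assumption on the dependence of the errors.

**THEOREM 1:** *Suppose Assumption 1 holds, $\alpha\le\beta$, and the errors have finite second moments. For an admissible system put*
$$N(t)=k\sum_{j=1}^J\frac{t}{t+Ee_j(\varepsilon)} .$$
*Fix $c_0>0$. If $t\le n^{-c_0}$ and $N(t)\ge c_0t^{-1/a}$, then for $n\ge n_0$,*
$$\sup_{u\in\mathcal U}E\|\hat u_n-u\|^2\le Ct .$$
*The constants $C$ and $n_0$ depend only on $d,\beta,B,\alpha,L,c_0$.*

**THEOREM 2:** *Suppose Assumption 1 holds and $\alpha\le\beta$. Let $\hat u_n$ use the filters of Section 2.2.*

*(i) If $f\in C^s$ with $s>2\alpha/d$, then*
$$R(\hat u_n;f;n)\asymp R(f;n)\asymp t_n(f),$$
*uniformly over bounded subsets of $C^s$. The same relation holds for every integrable $f$ that is within constant factors of a function with finitely many monotone pieces.*

*(ii) If $f\in C^s$ with $0<s\le2\alpha/d$, then*
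$$R(\hat u_n;f;n)\le n^{\frac{a(a-s)}{a+1}+o(1)}R(f;n).$$

*(iii) For arbitrary errors with $\sup_iE\varepsilon_i^2<\infty$, the maximal risk over $\mathcal U$ is $O(n^{-a/(a+1)})$. In particular, $R(\hat u_n;f;n)\le Cn^{a^2/(a+1)}R(f;n)$ for every integrable $f$.*

**REMARK:** For centered Hölder classes, part (i) gives adaptation to the smoothness, the error spectrum and the design density at once. Simultaneous adaptation of this kind was raised in [18, Section 6]. No list of covariance models is needed.

## 4 Failure of adaptation below the threshold

**THEOREM 3:** *Let the design be uniform. Let $\tilde u_n$ be any sequence of estimators, possibly depending on $\alpha$, $L$ and $s$.*

*(i) If $0<s<2\alpha/d$, there are a spectral density $f\in C^s$ and an infinite set of sample sizes along which*
$$R(f;n)\le n^{-a+o(1)},\qquad R(\tilde u_n;f;n)\ge n^{-a+\kappa-o(1)},\qquad\kappa=\frac{2}{s+3}\cdot\frac{a(a-s)}{a+1}>0 .$$

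*(ii) There is an integrable spectral density $f$ for which the same holds with $\kappa=a^2/(a+1)$.*

*In both cases $f$ does not depend on $n$, is positive except at $\pm\pi/2$, and has $\int\log f>-\infty$.*

Thus an adaptive estimator over $C^s$ exists if $s>2\alpha/d$ and does not exist if $s<2\alpha/d$. By Theorem 2(iii), the exponent in part (ii) is exact. In that case the statistician who knows $f$ essentially has the noiseless rate $n^{-2\alpha/d}$, while $\tilde u_n$ does essentially no better than the rate for independent errors.

**REMARK:** A ball in $C^s$ has sup-norm entropy of order $t^{-1/s}$ at radius $t$. The sup-norm distance between spectral densities bounds the eigenvalue distance between covariance matrices used in [18]. The class $\mathcal U$ has entropy of order $t^{-1/a}$ at squared radius $t$. The threshold $s=a$ is the point where these two entropies agree.

## 5 Example applications

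Theorem 2(i) covers the first three cases below for every $\alpha\le\beta$. The rates follow from (2.1), and the same estimator attains all of them.

1. *Short or long memory.* If $f(\omega)\asymp|\omega|^{\gamma}$ with $-1<\gamma<1$, the rate is $n^{-2\alpha/(2\alpha+d)}$.
2. *Spectral zeros.* If $f(\omega)\asymp\big||\omega|-\omega_0\big|^\gamma$ with $\omega_0\in[0,\pi]$ and $\gamma>1$, the rate is $n^{-2\alpha\gamma/(2\alpha+\gamma d)}$. Section 1.2 is the case $\gamma=2$.
3. *Spectral gaps.* If $f$ has finitely many monotone pieces and vanishes on an arc, the rate is $n^{-2\alpha/d}$.

Now take Lipschitz functions of one variable, so that $a=2$. Adaptation to all spectral densities of smoothness $s>2$ is possible. Adaptation to all Lipschitz spectral densities is not. For any estimator there is such a density with known-spectrum risk $n^{-2+o(1)}$ along a subsequence, on which the estimator has risk at least $n^{-5/3-o(1)}$.

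## 6 Conclusion and discussion

Once the spectrum may approach zero, adaptation is governed by the smoothness of the spectral density relative to that of the regression function. The estimator is a theoretical construction, since (2.3) is not convex.

Several questions remain open. For $s<a$, our upper and lower bounds on the exponent of the loss differ by the factor $2/(s+3)$. At $s=a$ we do not know whether the loss can be bounded. We have not treated the optimal estimation of the level of $u$, nor function classes other than Hölder balls.

## 7 Proofs of the results

Let $P$ be the law of $X_1$. For a function $g$ write
$$x(g)=\Big(g(X_i)-\int g\,dP\Big)_{i\le n},\qquad S(g)=\mathrm{Var}\,g(X_1).$$
If $\int g\,dx=0$, then $\|g\|^2/B\le S(g)\le B\|g\|^2$. We also use the following fact for positive semidefinite matrices with $\sum_jA_j\preceq I$:
$$\Big|\sum_jA_jy_j\Big|^2\le\sum_jy_j'A_jy_j .\tag{7.1}$$
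It holds because the block row $(A_1^{1/2},\dots,A_J^{1/2})$ has norm at most one.

### 7.1 Proof of Theorem 1

Until Section 7.1.4 we condition on $\varepsilon$. Let $N_\varepsilon(t)=k\sum_jt/(t+e_j(\varepsilon))$.

#### 7.1.1 Bounding the criterion

Fix $t>0$. Put $b_j=t+e_j(\varepsilon)$, $w_j=t/b_j$, $m=N_\varepsilon(t)$ and $\ell_j=1+\log(1/w_j)$. For $x\in\mathbb R^n$ put $c_j=\varepsilon'A_jx/k$ and
$$\mathcal L(x)=k\sum_j\log r_j,\qquad r_j=\frac{t+e_j(\varepsilon+x)}{b_j}=1+\frac{2c_j+e_j(x)}{b_j}\ge w_j .$$
Let $0\le S\le t/4$ and $S_j=\min(e_j(x),S)$. We claim that
$$\log r_j\ge\frac{2c_j+S_j/2}{b_j}-16\,\ell_j\frac{c_j^2}{b_j^2}.\tag{7.2}$$

To see this, let $z=(2c_j+S_j)/b_j$. If $z\ge-1/2$, then $\log r_j\ge z-z^2$ and $z^2\le8c_j^2/b_j^2+S_j/(2b_j)$. If $z<-1/2$, the first term on the right of (7.2) is negative and $16c_j^2/b_j^2>1$, while $\log r_j\ge-\ell_j$.

Define
$$\zeta=\sum_jw_jA_j\varepsilon,\qquad Q=\sum_jw_j\ell_j\frac{A_j\varepsilon\varepsilon'A_j}{\varepsilon'A_j\varepsilon},\qquad Z(x)=k\sum_jw_j|e_j(x)-S|,$$
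omitting terms with a zero denominator. Summing (7.2), and using $\log r_j\le r_j-1$ in the other direction, we get
$$2\zeta'x+\tfrac12mS-\tfrac12Z(x)-16x'Qx\ \le\ t\mathcal L(x)\ \le\ 2\zeta'x+mS+Z(x).\tag{7.3}$$

By (7.1), $|\zeta|^2\le tm$. Each rank-one quotient in $Q$ is at most $A_j$ and has trace at most one, and $w_j\ell_j\le1$. Hence $0\preceq Q\preceq I$. Separating the indices with $w_j<n^{-2}$ gives
$$\operatorname{tr}Q\le\sum_jw_j\ell_j\le(1+2\Lambda)(m/k+1/n).$$

#### 7.1.2 Uniform control

Let $\|g_0\|_\infty\le\sqrt t$ and $\lambda\le D\le n$. Consider all $g=g_0+v$ with $|v|_\beta\le\sqrt t\,D^{\beta/d}$ and $S(g)\le t/4$.

Apply Lemma 2 to $\zeta$, to the weighted system $(w_j,A_j)$, and to the single matrix $Q$. Put $\Gamma=\sqrt D+\Lambda\sqrt{m/k}$. With probability at least $1-3n^{-2\beta-3}$, all these $g$ satisfy, with $x=x(g)$ and $S=S(g)$,
$$|\zeta'x|\le Ct\sqrt{mD},\qquad Z(x)\le Ct\,\Gamma(\sqrt m+\Gamma),\qquad x'Qx\le Ct(\operatorname{tr}Q+D).$$

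Put $\vartheta=(2000B^2)^{-1}$. Since $k\ge\Lambda^3$, (7.3) now gives a constant $C_1=C_1(d,\beta,B)\ge1$ such that
$$\frac{mS(g)}{2t}-\vartheta m-C_1D\ \le\ \mathcal L(x(g))\ \le\ \frac{mS(g)}t+\vartheta m+C_1D.\tag{7.4}$$
This is the constant used in (2.3).

#### 7.1.3 Passing from one scale to the next

Suppose that $\delta_*$ satisfies, for a large constant $C_0$,
$$N_\varepsilon(\delta_*^2)\ge C_0(\delta_*^{-2/a}+\lambda).\tag{7.5}$$
Since $N_\varepsilon\le n$, this forces $\delta_*\ge n^{-\beta}$.

Extend $u$ to $\mathbb R^d$ and smooth it with a kernel of order $\beta$ and bandwidth $y\le1$. The result is within $Cy^\alpha$ of $u$ and has $|\cdot|_\beta\le Cy^{\alpha-\beta}$. Take $y=c\min(1,\delta_*^{1/\alpha})$ and recenter. We obtain a centered $v_*$, and a power of two $D_*$, with
$$\|u-v_*\|_\infty\le\vartheta\delta_*,\qquad|v_*|_\beta\le\delta_*D_*^{\beta/d},\qquad\lambda\le D_*\le C(\delta_*^{-2/a}+\lambda).$$
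Choose $C_0$ so that $N_\varepsilon(\delta_*^2)\ge C_1D_*/\vartheta$. In particular $D_*\le n$.

Work on the event that (7.4) holds with $g_0=u-v_*$, for every $t=36B\delta_l^2$ with $\delta_l\ge\delta_*$ and every allowed $D$. This event fails with probability at most $C\Lambda^2n^{-2\beta-3}$.

We show by induction that $\|v_l-u\|\le\delta_l$, up to and including the first $l$ with $\delta_l<\delta_*$. This is true for $l=0$. Suppose it holds at a stage with $\delta_l\ge\delta_*$. Then $(v_*,D_*)$ is feasible and $m\ge C_1D_*/\vartheta$.

For any feasible $(v,D)$, the function $g=u-v=g_0+(v_*-v)$ has $\|g\|\le3\delta_l$, so $S(g)\le t/4$. Hence (7.4) applies to it with $\max(D,D_*)$. Because $A_j\mathbf 1=0$, the criterion (2.3) equals $\mathcal L(x(g))+C_1D$ up to a term that does not depend on $(v,D)$.

Compare the minimizer with $(v_*,D_*)$, using $S(g_0)\le\vartheta t$. This gives
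$$\frac{S(u-v_{l+1})}{2t}\le3\vartheta+\frac{3C_1D_*}m\le6\vartheta .$$
Therefore $\|u-v_{l+1}\|^2\le432B^2\vartheta\delta_l^2\le\delta_{l+1}^2$, which completes the induction.

The remaining steps move the iterate by at most $4\delta_*$ in total. Thus $\|\hat u_n-u\|\le5\delta_*$ on our event. Since $\|\hat u_n-u\|\le5n$ always,
$$E\big(\|\hat u_n-u\|^2\mid\varepsilon\big)\le25\delta_*^2+n^{-2\beta}.\tag{7.6}$$

#### 7.1.4 Averaging over the errors

Under the hypotheses of the theorem, a constant multiple $\bar t$ of $t$ satisfies $N(\bar t)\ge2C_0(\bar t^{-1/a}+\lambda)$. Put
$$\bar w_j=\frac{\bar t}{\bar t+Ee_j(\varepsilon)},\qquad\xi=\frac{\sum_j\bar w_j^2e_j(\varepsilon)}{\bar t\sum_j\bar w_j},\qquad\delta_*^2=\bar t\max(1,\xi).$$
Then $E\xi\le1$. By the Cauchy–Schwarz inequality,
$$N_\varepsilon(\delta_*^2)\ge\frac{k\,\delta_*^2\,(\sum_j\bar w_j)^2}{\sum_j\bar w_j^2(\delta_*^2+e_j(\varepsilon))}\ge\frac{N(\bar t)}2 .$$
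So (7.5) holds for every $\varepsilon$, and $E\delta_*^2\le2\bar t$. Finally, $N\le n$ implies $\bar t\ge n^{-a}\ge n^{-2\beta}$. Taking expectations in (7.6) proves Theorem 1.

### 7.2 Proofs of Proposition 1 and Theorem 2

#### 7.2.1 The lower bound

Divide $[0,1]^d$ into $D$ equal cubes. Fix a smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_j$ be its copy on the $j$th cube, with the same height. For small $c$,
$$u_\theta=\sum_j\theta_j\psi_j\in\mathcal U\quad\text{whenever}\quad\max_j|\theta_j|\le\gamma=cD^{-a/2}.\tag{7.7}$$
Also $\|u_\theta-u_{\theta'}\|^2=|\theta-\theta'|^2/D$.

Give the $\theta_j$ independent priors with density $\gamma^{-1}\cos^2(\pi\theta/2\gamma)$ on $[-\gamma,\gamma]$. Its Fisher information is $\sigma^{-2}$, where $\sigma=\gamma/\pi$. Let $\Phi=(\psi_j(X_i))$, and let $\Omega$ be the covariance matrix of the errors, which is positive definite.

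Given the design, the multivariate van Trees inequality [6] bounds the Bayes risk for $|\hat\theta-\theta|^2$ from below by
$$\operatorname{tr}(\Phi'\Omega^{-1}\Phi+\sigma^{-2}I)^{-1}=\sigma^2\big\{D-\operatorname{tr}K(K+\Omega)^{-1}\big\},\qquad K=\sigma^2\Phi\Phi'.$$
The last trace is concave and increasing in $K$. Adding a rank-one matrix to $K$ raises it by at most one. Moreover $EK\preceq\tau I+c'\mathbf{11}'$ for some $c'\ge0$, with $\tau=B\sigma^2$. Therefore
$$E\operatorname{tr}K(K+\Omega)^{-1}\le1+\operatorname{tr}\tau(\tau I+\Omega)^{-1}\le1+\frac n{2\pi}\int\frac{\tau}{\tau+f}.$$
For the second inequality, write each eigenvalue of $\Omega$ as $(2\pi)^{-1}\int|\hat y|^2f$, where $\hat y$ is the Fourier transform of its unit eigenvector. Apply Jensen's inequality, and use $\sum|\hat y|^2=n$.

Take $D\asymp t_n(f)^{-1/a}$ with $D\ge2+2t_n(f)^{-1/a}$, and take $c$ so small that $\tau\le t_n(f)$. By (2.1), $R(f;n)\ge\sigma^2/2\asymp t_n(f)$. This proves Proposition 1.

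#### 7.2.2 Comparing the filters with the spectrum

Let $t\ge n^{-a}$. Suppose that $f+t$ is within constant factors of a function $\tilde f$ that is monotone on each of $\nu\ge1$ arcs covering the circle. We claim that
$$N(t)\ge c\,n\int\frac t{t+f}-C\lambda\nu.\tag{7.8}$$

Add $0$ to the endpoints of the arcs. Consider any $j$ for which the arc $2\pi j/M\pm6\pi/M$ contains no endpoint. Let $I_j$ be the cell of length $2\pi/M$ at the end of this arc where $\tilde f$ is larger. By (2.2) and monotonicity,
$$t+Ee_j(\varepsilon)\le C\inf_{I_j}\tilde f .$$
Thus $t/(t+Ee_j(\varepsilon))\ge cM\int_{I_j}t/(t+f)$. The cells $I_j$ cover the circle except for a set of measure $O(\nu/M)$. Since $k\asymp n/M\asymp\lambda$, summation gives (7.8).

If $f\in C^s$, Jackson's theorem provides a trigonometric polynomial of degree $O(t^{-1/s})$ within $t/2$ of $f$. So in this case (7.8) holds with $\nu=O(t^{-1/s})$.

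#### 7.2.3 Proof of Theorem 2

Let $t=t_n(f)$. In part (i), $\nu$ is either $O(t^{-1/s})$ with $s>a$, or $O(1)$. As $t$ is polynomially small, $\lambda\nu=o(t^{-1/a})$. Hence $N(t)\ge ct^{-1/a}$ by (2.1) and (7.8). Theorem 1 and Proposition 1 give the result.

In part (ii), apply (7.8) at $t_1=\lambda^{2s}t^{s/a}\ge t$. Here $\nu=O(\lambda^{-2}t^{-1/a})$, so $N(t_1)\ge ct^{-1/a}$. Put $t_2=t(t_1/t)^{a/(a+1)}\le t_1$. Since $N(t)/t$ is decreasing,
$$N(t_2)\ge(t_2/t_1)N(t_1)\ge ct_2^{-1/a}.$$
The risk is therefore $O(t_2)$. From $t\ge n^{-a}$ we get $t_2/t\le n^{a(a-s)/(a+1)+o(1)}$, and Proposition 1 finishes this part.

In part (iii), $k\sum_jEe_j(\varepsilon)\le E|\varepsilon|^2\le Cn$ and $Jk\asymp n$. Jensen's inequality gives $N(t)\ge cnt$ for $t\le1$. Apply Theorem 1 with $t=n^{-a/(a+1)}$, and use $R(f;n)\ge cn^{-a}$.

### 7.3 Proof of Theorem 3

We place a narrow spectral peak near almost every Fourier frequency, leaving a sparse set of holes. If the peak locations are known, the holes provide many nearly noiseless measurements. We then randomize the locations slightly, and show that averaging over them fills every hole.

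#### 7.3.1 A random spectral density

Let $n$ be odd, $\theta_j=2\pi j/n$ and $\ell=\lfloor\lambda\rfloor$. Let $\mathcal H$ be the set of multiples of $\ell$ in $[1,n/3]$, and let $\mathcal J=\{0,\dots,(n-1)/2\}\setminus\mathcal H$. Put
$$\rho=n^{-(a-s)/(s+3)}\ \text{ in part (i)},\qquad\rho=n^{-a/2}\ \text{ in part (ii)},\qquad\tau=n^{-a}\rho^{-2}/\lambda .$$
In both cases $\tau\le1/\lambda$.

Choose a $C^2$ function $\varsigma$ with $\varsigma(y)=y$ for $|y|\le\Lambda$, $|\varsigma|\le2\Lambda$, and $|\varsigma'|,|\varsigma''|\le1$. For independent standard normal $\zeta_j$, let
$$\omega_j=\theta_j+\varsigma(\zeta_j)/(n\lambda).$$
Fix an even $C^\infty$ probability density $\varphi$ supported on $[-1,1]$, and define on the circle
$$f_n(\omega)=\frac{\pi\tau}\rho\sum_{j\in\mathcal J}\Big\{\varphi\Big(\frac{n(\omega-\omega_j)}\rho\Big)+\varphi\Big(\frac{n(\omega+\omega_j)}\rho\Big)\Big\}.$$

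The corresponding process has variance at most $\tau$. The peaks have bounded overlap, so in part (i)
$$\|f_n\|_{C^s}\le C(\tau/\rho)(n/\rho)^s=C/\lambda .$$
Since $n$ is odd, the support of $f_n$ is at distance at least $\pi/(4n)$ from $\pm\pi/2$.

Take large odd integers $n_1<n_2<\cdots$ with $\log n_{i+1}\ge n_i$ and $\sum_{i'>i}1/\lambda_{n_{i'}}\le n_i^{-a-2}$. With independent randomization for each $i$, set
$$f(\omega)=\exp\big(-|\cos\omega|^{-1/2}\big)+\sum_if_{n_i}(\omega).$$
Every realization has the smoothness, integrability and positivity stated in the theorem.

#### 7.3.2 The risk when $f$ is known

Fix a realization and $n=n_i$. Let $I=[\pi/2-\Lambda^{-3},\pi/2+\Lambda^{-3}]$ and $\mathbf e(\omega)=(e^{\mathrm i\omega r})_{0\le r<n}$.

We first approximate all $\mathbf e(\omega)$ with $\omega\notin\pm I$ by one subspace. Put $n'=\lceil n/\ell^2\rceil$. Multiply $e^{\mathrm i\omega r}$ by a smooth cutoff in $r$ that equals one on $[0,n]$ and vanishes outside $[-n',n+n']$. Expand the product in a Fourier series of period $n+2n'$. The coefficient at distance $y$ from $\omega$ is $O((n'y)^{-p})$ for every $p$.

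Keep only the frequencies within $n^{-1/2}$ of the complement of $\pm I$. They span the complexification of a real space $E\ni\mathbf 1$ with
$$\dim E\le n(1-|I|/\pi)+O(n/\ell^2).$$
For $\omega\notin\pm I$, the distance from $\mathbf e(\omega)$ to this span is smaller than any power of $n$.

Let $V$ be the space of real vectors orthogonal to $E$ and to $\mathbf e(\omega_j)$ for each $j\in\mathcal J$ whose peak meets $I$. There are at most $(n|I|/2\pi)(1-1/\ell)+O(1)$ such $j$, and each imposes two real constraints. Hence
$$\dim V\ge\frac{n|I|}{\pi\ell}-O(n/\ell^2)\ge n/\ell^2 .$$

Let $\Pi$ be the projection onto $V$. Then $E|\Pi\varepsilon|^2=(2\pi)^{-1}\int|\Pi\mathbf e(\omega)|^2f(\omega)\,d\omega$. The frequencies outside $\pm I$ contribute less than any power of $n$. On $\pm I$ we have the following.

- The first term of $f$ is at most $\exp(-\Lambda^{3/2})$.
- The terms $f_{n_{i'}}$ with $i'<i$ vanish.
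- The terms with $i'>i$ contribute at most $n^{-a-1}$.
- On a peak of $f_n$, $|\Pi\mathbf e(\omega)|\le\rho\sqrt n$, so $f_n$ contributes at most $n\tau\rho^2\le n^{1-a}$.

The single matrix $\Pi$ is thus an admissible system with $k\ge n/\ell^2$ and $Ee_1(\varepsilon)\le2\ell^2n^{-a}$. Apply Theorem 1 to it, with any $\beta\ge\alpha$ exceeding $d/2$ and with $t=\lambda^{2a+2}n^{-a}$. We obtain
$$R(f;n)\le n^{-a+o(1)}\qquad\text{for }n=n_i .\tag{7.9}$$

#### 7.3.3 Randomization fills the holes

Let $\mu_n$ be the law of $n$ consecutive values of the Gaussian process with density $f_n$, averaged over the $\zeta_j$. We prove that, uniformly in $x\in\mathbb R^n$,
$$\mathrm{TV}(\mu_n,\ \mu_n\text{ shifted by }x)\le\lambda^2|x|/\sqrt\tau+o(1).\tag{7.10}$$

*Representation.* Let $c(y)=\int e^{\mathrm i\rho yz}\varphi(z)\,dz$. Let $Z_j$ be independent circular complex stationary Gaussian processes with covariance function $c$. The process with density $f_n$ can be written as
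$$\sqrt{2\tau/n}\ \mathrm{Re}\sum_{j\in\mathcal J}Z_j(r/n)e^{\mathrm i\omega_jr},\qquad0\le r<n .$$

The kernel $c(y-y')-c(y)c(y')$ is a conditional covariance, so it is positive semidefinite. We may therefore write
$$Z_j(y)=\tilde Z_j(y)+\lambda^{-1}c(y)(\xi_{j1}+\mathrm i\xi_{j2})/\sqrt2,$$
with standard normal $\xi_{j1},\xi_{j2}$ independent of $\tilde Z_j$. Put $\xi_{j3}=\zeta_j$.

The first two derivatives of $\tilde Z_j$ have standard deviation $O(\rho)$. With probability $1-o(1)$, therefore, all $j$ satisfy
$$|\tilde Z_j(0)|\le\Lambda,\qquad\sup_{[0,1]}|\tilde Z_j'|\le\rho\Lambda .$$
We condition on the $\tilde Z_j$ and assume these bounds.

Unless some $|\zeta_j|$ exceeds $\Lambda$, the process equals $\sqrt\tau\,\Psi(\xi)$. Here, with $y=r/n$,
$$\Psi(\xi)_r=\sqrt{\frac2n}\ \mathrm{Re}\sum_{j\in\mathcal J}\Big\{\tilde Z_j(y)+\frac{c(y)(\xi_{j1}+\mathrm i\xi_{j2})}{\sqrt2\,\lambda}\Big\}e^{\mathrm i\xi_{j3}y/\lambda}e^{\mathrm i\theta_jr}.$$

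*The linear part is onto.* Let $T=\nabla\Psi(0)$. We show that, with probability $1-o(1)$,
$$|T'v|\ge c\lambda^{-1}\Lambda^{-3}|v|\qquad\text{for all }v\in\mathbb R^n.\tag{7.11}$$

By Lemma 3, replacing $c(y)$ by $1$ and $\tilde Z_j(y)$ by $z_j=\tilde Z_j(0)$ changes $\lambda T$ by $O(\rho\Lambda)$ in norm. This is negligible, so we make the replacement.

Write $v=v_1+v_2$, where
$$v_2(r)=\sqrt{2/n}\ \mathrm{Re}\sum_{l\in\mathcal H}\beta_le^{\mathrm i\theta_lr}$$
and $v_1$ is orthogonal to all vectors of this form. Then $|v_2|^2=\sum_l|\beta_l|^2$. The columns of $\lambda T$ belonging to $\xi_{j1},\xi_{j2}$ are Fourier vectors, and they contribute at least $|v_1|^2/2$ to $|\lambda T'v|^2$.

Let $W$ be the matrix of the remaining columns. Lemma 3 gives $\|W\|\le C\Lambda$. A geometric sum gives
$$(W'v_2)_j=\mathrm{Re}\sum_{l\in\mathcal H}\mathrm iz_j\big\{\bar\beta_l\,\varrho(j-l)+\beta_l\,\varrho(j+l)\big\},\qquad\varrho(j)=\frac1{n(e^{\mathrm i\theta_j}-1)} .$$
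Here $|\varrho(j)|\asymp1/\mathrm{dist}(j,n\mathbb Z)$.

The $z_j$ are i.i.d. circular Gaussian variables with variance $1-\lambda^{-2}$. With probability at least $1-ne^{-c\Lambda^2}$, every $l\in\mathcal H$ therefore has two indices $j\in(l,l+\Lambda^2]$ with the following property. For one of them $z_j\varrho(j-l)/|\varrho(j-l)|$ is within $1/4$ of $1$, and for the other it is within $1/4$ of $\mathrm i$.

Keep only these rows of $W'$. The terms $\mathrm{Re}\{\mathrm iz_j\bar\beta_l\varrho(j-l)\}$, where $l$ is the hole attached to $j$, form a block diagonal matrix. Its $2\times2$ blocks have smallest singular value at least $c\Lambda^{-2}$.

The holes are $\ell$ apart. So all the other terms form a matrix with absolute row and column sums $O(\Lambda/\ell)$, whose norm is $o(\Lambda^{-2})$. Hence
$$|W'v|\ge c\Lambda^{-2}|v_2|-C\Lambda|v_1| .$$
Together with the contribution $|v_1|^2/2$, this proves (7.11).

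*The nonlinear part is small.* Apply $\varsigma$ to each coordinate, and put
$$H(\xi)=\Psi(\varsigma(\xi))-T\varsigma(\xi).$$
With probability $1-o(1)$, all coordinates of $\xi$ are at most $\Lambda$ in absolute value. The process then equals $\sqrt\tau\,(T\xi+H(\xi))$.

The map $H$ is a sum of functions of the separate triples $\xi_j$. For $\max|\xi_{jl}|\le2\Lambda$, the columns of $\nabla\Psi(\xi)-T$ have the form covered by Lemma 3, with $C^1$ norms $O(\Lambda^2/\lambda^2)$. Thus $\|\nabla H\|=O(\Lambda^2/\lambda^2)$ everywhere. Direct differentiation shows that each second partial derivative of $H$ also has norm $O(\Lambda^2/\lambda^2)$.

Both bounds are $o(\lambda^{-1}\Lambda^{-3})$. Lemma 4 therefore applies with $\sigma=c\lambda^{-1}\Lambda^{-3}$. Averaging over the $\tilde Z_j$ proves (7.10).

#### 7.3.4 Selecting one spectral density

Let $n=n_i$. Use the functions (7.7) with independent uniform signs $\theta_j=\pm\gamma$, and with
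$$D\asymp(\lambda^4n/\tau)^{1/(a+1)}.$$
Changing one sign shifts the mean vector of the responses by a vector $x$ with $E|x|^2=4\gamma^2n/D$. For a suitable constant in $D$, we have $\lambda^2E|x|/\sqrt\tau\le1/4$.

After averaging over $f$, the error vector is the sum of a vector with law $\mu_n$ and an independent vector. Adding the latter cannot increase total variation. By (7.10), the two laws of the data that differ in one sign are within $1/2$ in total variation. Any guess of that sign is therefore wrong with probability at least $1/4$.

Guess $\theta_j$ by the sign of $\int\tilde u_n\psi_j$. Let $p_i(f)$ be the expected fraction of wrong guesses given $f$. Then
$$0\le p_i(f)\le1,\qquad Ep_i(f)\ge1/4,\qquad R(\tilde u_n;f;n)\ge\gamma^2p_i(f).$$
It follows that $P\{p_i(f)\ge1/8\}\ge1/7$ for all large $i$. By Fatou's lemma, with probability at least $1/7$ we have $p_i(f)\ge1/8$ for infinitely many $i$.

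Fix such an $f$. Along the corresponding sample sizes,
$$R(\tilde u_n;f;n)\ge cD^{-a}=n^{-a-o(1)}\rho^{-2a/(a+1)}=n^{-a+\kappa-o(1)}.$$
Together with (7.9), this proves both parts of Theorem 3.

### 7.4 Lemmas and their proofs

**Lemma 1:** Let $D\ge1$ and $\mathcal V=\{v:\|v\|\le\sqrt B+1,\ |v|_\beta\le D^{\beta/d}\}$. Every $v\in\mathcal V$ has $\|v\|_\infty\le CD^{\beta/(2\beta+d)}$. For $\eta$ at most a constant times this bound, the sup-norm entropy of $\mathcal V$ at radius $\eta$ is at most
$$CD\eta^{-d/\beta}\min(1,\eta^{-2})\log(2+\eta+1/\eta).$$

**Proof:** On a cube of side $y$, the function $v$ is within $Cy^\beta D^{\beta/d}$ of a polynomial of degree less than $\beta$. Equivalence of norms for such polynomials gives $\|v\|_\infty\le C(y^{-d/2}+y^\beta D^{\beta/d})$. Optimizing over $y$ proves the first claim.

Now use $K\asymp D\eta^{-d/\beta}$ equal cubes, so that the approximation error is at most $\eta$. On each cube, expand the polynomial in an orthonormal basis for the normalized Lebesgue measure. The coefficient vector $b$ satisfies $|b|\le\bar v+\eta$, where $\bar v^2$ is the average of $v^2$ over the cube.

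Round $b/(2\eta)$ toward zero. If the result is nonzero, then $|b|\ge2\eta$, and so $|b|\le2\bar v$. The combined integer vector $z$, of dimension $O(K)$, therefore has $|z|^2\le CK/\eta^2$. It determines $v$ up to $C\eta$.

For every $\mu>0$, the number of such vectors is at most
$$e^{C\mu K/\eta^2}\Big(\sum_{j\in\mathbb Z}e^{-\mu j^2}\Big)^{CK}.$$
Take $\mu=\eta^2$ if $\eta\le1$, and $\mu=2\log(2\eta)$ otherwise.

**Lemma 2:** Let $\lambda\le D\le n$, let $g_0$ be continuous with $\|g_0\|_\infty\le\delta$, and let
$$\mathcal G=\{g=g_0+v:\ |v|_\beta\le\delta D^{\beta/d},\ S(g)\le\delta^2\}.$$
Let $A_j$ be positive semidefinite matrices with $\sum_jA_j\preceq I$, a common diagonal and trace $k$. For $w_j\in[0,1]$ put
$$m=k\sum_jw_j,\qquad\Gamma=\sqrt D+\Lambda\Big(\sum_jw_j\Big)^{1/2}.$$
Fix $\zeta\in\mathbb R^n$. Each of the following holds with probability at least $1-n^{-2\beta-3}$, with $C=C(d,\beta,B)$:
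$$\sup_{\mathcal G}|\zeta'x(g)|\le C\delta|\zeta|\sqrt D,$$
$$Z:=\sup_{\mathcal G}\sum_jw_j\big|x(g)'A_jx(g)-kS(g)\big|\le C\delta^2\,\Gamma(\sqrt m+\Gamma).$$

**Proof:** Take $\delta=1$. Center all functions under $P$, and adjoin $0$ to $\mathcal G$. By Markov's inequality, it is enough to bound $L_p$ norms with $p=(2\beta+3)\Lambda$.

*The chain.* Let $\Delta\asymp D^{\beta/(2\beta+d)}$ bound the sup norms in $\mathcal G$, and put $\eta_r=2^{-r}\Delta$. Choose maps $\pi_r:\mathcal G\to\mathcal G$ with $\pi_0=0$ and $\|g-\pi_rg\|_\infty\le\eta_r$. By Lemma 1, we can arrange that the pair $(\pi_rg,\pi_{r-1}g)$ takes at most $e^{H_r}$ values, where
$$\sum_{r\ge1}\eta_r\sqrt{H_r+p}\le C\sqrt D.\tag{7.12}$$
The terms with $\eta_r\ge1$ are summable because of the factor $\eta^{-2}$ in Lemma 1. Those with $\eta_r<1$ are summable because $\beta>d/2$. Also $\Delta^2p\le CD$, because $D\ge\lambda$.

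Put $g_r^\pm=\pi_rg\pm\pi_{r-1}g$. Then $\|g_r^-\|_\infty\le3\eta_r$ and $S(g_r^-)^{1/2}\le3\min(1,\eta_r)$, and $\sum_r\min(1,\eta_r)\le C\Lambda$. The first assertion follows from $g=\sum_rg_r^-$, Hoeffding's inequality and (7.12).

For the second, put $W=\sum_jw_jA_j$. Split each quadratic form into its diagonal and off-diagonal parts. Each part telescopes into a sum over $r$ of the associated bilinear form evaluated at $(g_r^-,g_r^+)$.

*The diagonal part.* Since the diagonals agree, this part is
$$Z_d=\sup_g\Big|\sum_iW_{ii}\big(g(X_i)^2-S(g)\big)\Big|.$$
Symmetrize, and apply Hoeffding's inequality conditionally on the design. At level $r$, the squared coefficients sum to at most $36\eta_r^2(m+Z_d)$. By (7.12),
$$\|Z_d\|_p\le C\sqrt D\,\big(\sqrt m+\|Z_d\|_p^{1/2}\big).$$
Hence $\|Z_d\|_p\le C\sqrt D(\sqrt m+\sqrt D)$.

*The off-diagonal part.* Let $\tilde x$ be computed from an independent copy of the design. By decoupling, the $L_p$ norm at level $r$ is at most four times that of
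$$\max_g\sum_jw_j\big|x(g_r^-)'A_j\,\tilde x(g_r^+)\big|.$$
Indeed, the sum over $i\ne i'$ is four times the average, over a uniformly random set $I$, of the sum over $i\in I$, $i'\notin I$. One then replaces the second factor by its independent copy and restores the missing centered terms by conditional Jensen's inequality.

Condition on the copy, and put $y=\tilde x(g_r^+)$. Then $(y'Wy)^{1/2}\le2U$, where $U^2=\sup_g\tilde x(g)'W\tilde x(g)$ satisfies $\|U\|_p\le\sqrt m+\|Z\|_p^{1/2}$.

The map $z\mapsto\sum_jw_j|z'A_jy|$ is convex. By (7.1) it is $2U$-Lipschitz. Its mean at $z=x(g_r^-)$ is at most
$$S(g_r^-)^{1/2}\sum_jw_j|A_jy|\le6\min(1,\eta_r)\Big(\sum_jw_j\Big)^{1/2}U .$$

A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ [1, Theorem 6.10]. With a union bound, the conditional $L_p$ norm at level $r$ is therefore at most
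$$CU\Big\{\min(1,\eta_r)\Big(\sum_jw_j\Big)^{1/2}+\eta_r\sqrt{H_r+p}\Big\}.$$
Summing over $r$ gives
$$\|Z\|_p\le\|Z_d\|_p+C\Gamma\big(\sqrt m+\|Z\|_p^{1/2}\big).$$
Since $Z$ is bounded, solving this inequality completes the proof.

**Lemma 3:** Let the $\theta_j$ be distinct Fourier frequencies. Suppose that $|\phi_j|,|\phi_j'|\le1$ on $[0,1]$. Then the matrix with columns $\big(n^{-1/2}\phi_j(r/n)e^{\mathrm i\theta_jr}\big)_{0\le r<n}$ has norm at most $2$.

**Proof:** Write $\phi_j(y)=\phi_j(0)+\int_0^1\phi_j'(z)1\{z<y\}\,dz$. The first term, and the integrand for each $z$, gives a matrix with orthonormal columns multiplied on each side by a diagonal contraction.

**Lemma 4:** Let $\xi$ be a standard normal vector, divided into triples $\xi_j$. Let $H(\xi)=\sum_jH_j(\xi_j)$ be a $C^2$ map into $\mathbb R^n$. Suppose that $TT'\succeq\sigma^2I$, that $\|\nabla H\|\le\sigma/2$ everywhere, and that each second partial derivative of $H$ has norm at most $\sigma$. Then $Y=T\xi+H(\xi)$ satisfies
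$$\mathrm{TV}(Y,Y+x)\le C|x|/\sigma\qquad\text{for all }x\in\mathbb R^n,$$
with an absolute constant $C$.

**Proof:** We use Gaussian integration by parts, as in the Malliavin calculus [13]. Put
$$R=T'(TT')^{-1},\qquad V(\xi)=R(I+\nabla H\,R)^{-1}x .$$
Then $(T+\nabla H)V=x$ and $|V|\le2|x|/\sigma$. For a coordinate $l$ in the $j$th triple,
$$\partial_lV=-R(I+\nabla H\,R)^{-1}(\partial_l\nabla H)V .$$
Hence $|\partial_lV|\le2\sqrt3\,|V_j|$, where $V_j$ is the $j$th triple of $V$. It follows that $\sum_l|\partial_lV|^2\le36|V|^2$.

The Gaussian divergence $\delta V=\xi'V-\operatorname{div}V$ therefore satisfies
$$E(\delta V)^2=E|V|^2+E\operatorname{tr}\{(\nabla V)^2\}\le148|x|^2/\sigma^2 .$$
For a bounded smooth $\phi$ with bounded gradient,
$$\frac d{dy}E\phi(Y+yx)=E\big[V'\nabla_\xi\,\phi(Y+yx)\big]=E\big[\phi(Y+yx)\,\delta V\big].$$
Integrating over $0\le y\le1$ proves the lemma.

## References

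1. S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013
2. E. Caron Parte, J. Dedecker and B. Michel. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231, 2026
3. F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. Learning entangled single-sample Gaussians. Proc. ACM-SIAM Symposium on Discrete Algorithms, 2014
4. S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026
5. S. Efromovich. How to overcome the curse of long-memory errors. IEEE Trans. Inform. Theory, 1999, 45: 1735–1741
6. R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995, 1: 59–79
7. P. Hall and J.D. Hart. Nonparametric regression with long-range dependence. Stochastic Process. Appl., 1990, 36: 339–351
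8. Q. Han and J.A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. Ann. Statist., 2019, 47: 2286–2319
9. E.J. Hannan. Regression for time series. In: M. Rosenblatt, ed., Time Series Analysis. Wiley, 1963
10. F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014, 67: 1877–1904
11. T. Krivobokova, P. Serra, F. Rosales and K. Klockmann. Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948
12. R. Kulik and M. Raimondo. Wavelet regression in random design with heteroscedastic dependent errors. Ann. Statist., 2009, 37: 3396–3430
13. D. Nualart. The Malliavin Calculus and Related Topics, 2nd ed. Springer, 2006
14. L. Su and A. Ullah. More efficient estimation in nonparametric regression with nonparametric autocorrelated errors. Econometric Theory, 2006, 22: 98–126
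15. M. Wax and I. Ziskind. On unique localization of multiple sources by passive sensor arrays. IEEE Trans. Acoust. Speech Signal Process., 1989, 37: 996–1000
16. P. Whittle. Estimation and information in stationary time series. Ark. Mat., 1953, 2: 423–434
17. Z. Xiao, O.B. Linton, R.J. Carroll and E. Mammen. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J. Amer. Statist. Assoc., 2003, 98: 980–992
18. G. Yang and Y. Yang. Minimax-rate adaptive nonparametric regression with unknown correlations of errors. Sci. China Math., doi: 10.1007/s11425-018-9394-x
19. Y. Yang. Nonparametric regression with dependent errors. Bernoulli, 2001, 7: 633–655
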